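# Characterizing Spectrally Bounded Deep Networks from the Volterra Kernel Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which maps between signals of dimension $N$ can be approximated, on white noise, by networks of a given depth whose product of spectral norms is bounded independently of $N$. The width and the Lipschitz activations are arbitrary. The answer is a convex condition on the Wiener–Volterra kernels of the map. Each kernel must be close to a sum of pieces indexed by trees no taller than the depth, and each piece must have nuclear norm $O(N)$ at every node of its tree. The condition is necessary and sufficient, and the bounds for each order lose only polynomial factors. Consequently, unlimited width can be replaced by a ReLU network of the same depth and width $O(N)$. Depth can be reduced too. For a target of unit sensitivity, any network of depth and norm $N^{o(1)}$ can be replaced by one with $D$ hidden layers, width $N^{1+o(1)}$ and norm $N^{o(1)}$, at an additional squared error of $1/(D+2)+o(1)$. The constant $1/(D+2)$ is optimal.

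## 1. Introduction

Modern networks are so wide that their number of weights says little about what they can compute. A common substitute is the product of the spectral norms of the layers. It certifies robustness (Anil et al., 2019) and enters margin bounds (Bartlett et al., 2017). We would like to recognize, from a map alone, whether a network of given depth can compute it with a small product.

Several lines of work approach this question. One describes function spaces. For one hidden layer, Barron (1993) gave a sufficient Fourier condition, and Ongie et al. (2020) and Parhi and Nowak (2021) described the weight-decay cost exactly. For more layers, the spaces are defined through the networks that generate them (E and Wojtowytsch, 2020; Nakhleh and Nowak, 2026). A second line constructs particular functions that need depth (Parkinson et al., 2024; Safran, 2026; Ren et al., 2026; Huang, 2027). A third uses tensors. Cohen et al. (2016) relate product networks to hierarchical decompositions, and Bruna (2026) uses flattenings of Hermite tensors to prove lower bounds for shallow networks. A fourth compresses networks under additional noise-stability assumptions (Arora et al., 2018). For arbitrary data, spectral norms alone do not give width-independent control (Vardi et al., 2022).

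To our knowledge, none of these gives a necessary and sufficient condition on the target at every depth.

Our starting point is the proposal of Li et al. (2021) to study a convolutional network through a Volterra convolution
$$F(x)\approx\sum_{n}H_n*x^n .$$
They show that stacking layers combines kernels by *outer convolution*, bound the ranks of the results, and estimate low-order *proxy kernels* by least squares. They also suggest that the approximation goes in both directions. Without resource bounds, this follows from universality (Boyd and Chua, 1985), and it says nothing about depth, width or norm. We prove a two-way correspondence that keeps track of all three.

The contributions are the following.

- Every kernel of a depth-$L$ network is close to a sum over trees of height at most $L$, with bounds that involve neither the width nor $N$ (Theorem 6).
- Every such kernel is realized by a ReLU network of no greater depth and of linear width (Theorem 10). Together, these results characterize what each depth can approximate (Theorem 14).
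- Depth and width can be reduced simultaneously, and the error caused by reducing depth is determined exactly (Theorem 16 and Proposition 17). Implementing a polynomial approximation monomial by monomial would take $N^{O(1/\varepsilon^2)}$ neurons. Here the exponent of $N$ is one at every accuracy.

Section 2 defines the norms. Section 3 passes from networks to kernels, and Section 4 passes back. Section 5 contains the characterization and its consequences.

**Notations:** The input $x$ is a standard Gaussian vector in $\mathbb R^N$, and $g$ is another standard Gaussian vector. For vectors, matrices and tensors, $\|\cdot\|$ is the Euclidean (Frobenius) norm, and $\operatorname{dist}$ refers to it. A *contraction* is a matrix with $\|W\|_{\rm op}\le1$. The entrywise product is $\odot$. We put
$$\operatorname{err}(F,G)^2=\tfrac1N\,\mathbb E\|F(x)-G(x)\|^2,\qquad \operatorname{sens}(F)=\tfrac1N\,\mathbb E\|\nabla F(x)\|^2 .$$
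A $\Lambda$-Lipschitz map has sensitivity $\operatorname{sens}(F)\le\Lambda^2$. The letter $C$ denotes constants that depend only on the kernel order $n$. A quantity is *polynomial in* $a_1,\dots,a_r\ge1$ if it is at most $(2a_1\cdots a_r)^C$. Throughout, $0<\delta<1$.

## 2. Extension of Kernel Norms

### 2.1 Networks

**Definition 1.** A network of *depth* $L$ and *group size* $w$ is a map $G=u_L$, where
$$u_0=W_0x+b_0,\qquad u_\ell=W_\ell\,\sigma_\ell(u_{\ell-1})+b_\ell\quad(1\le\ell\le L).$$
The activation $\sigma_\ell$ splits its input into groups of at most $w$ coordinates. To each group it applies a 1-Lipschitz map with at most $w$ outputs, which may depend on the group. The *gain* is $\prod_{\ell=0}^L\|W_\ell\|_{\rm op}$. The *width* is the largest dimension of $u_0,\dots,u_{L-1}$.

For $R\ge1$ we use two classes of maps $\mathbb R^N\to\mathbb R^N$.

- $\mathcal N(L,R)$ consists of the networks of depth at most $L$ with gain and group size at most $R$. The width is unrestricted.
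- $\mathcal R(L,R)$ consists of the ReLU networks of depth at most $L$, gain at most $R$ and width at most $RN$.

**Remark 2.** Convolutions, strides and average pooling are linear layers. Skip connections use identity activations. Max pooling, sorting, and Lipschitz normalization across the channels at one position are group activations, after rescaling.

### 2.2 Proxy Kernels

An *order-$n$ kernel* is a tensor $S\in\mathbb R^M\otimes(\mathbb R^N)^{\otimes n}$. Its output mode is numbered $0$ and its input modes $1,\dots,n$. It has rows $S_i\in(\mathbb R^N)^{\otimes n}$, and $WS$ means that $W$ acts on the output mode.

Let $I_n(S)$ be the polynomial $S(x,\dots,x)$ minus its orthogonal projection onto the polynomials of lower degree. Every square-integrable map has a unique orthogonal expansion (Wiener, 1958)
$$F=\sum_{n\ge0}I_n(K_n(F))$$
with kernels symmetric in the input modes. We call $K_n(F)$ the *proxy kernels*. The partial sum $F_{\le n}$ is the least-squares fit of order $n$, so it is the "hacking network" of Li et al. fitted on white noise. If $F$ commutes with shifts, then $K_n(F)$ has the convolutional form $H_n(t_0-t_1,\dots,t_0-t_n)$.

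We use the following standard facts (Janson, 1997). First,
$$\|I_n(S)\|_{L^2}^2\le n!\,\|S\|^2,\qquad \mathbb E\langle I_n(S),F\rangle=n!\,\langle S,K_n(F)\rangle, \tag{1}$$
with equality on the left for symmetric $S$. In particular, $\|K_n(F)\|\le\|F\|_{L^2}$. If $F$ is smooth with bounded derivatives, then $K_n(F)=\mathbb E\nabla^nF/n!$.

Second, $h=I_q(S)$ satisfies $\|\nabla^jh\|_{L^2}^2=q(q-1)\cdots(q-j+1)\|h\|_{L^2}^2$, and gradients of different orders are orthogonal. Hence
$$\operatorname{err}(F,F_{\le n})^2\le\frac{\operatorname{sens}(F)}{n+1}. \tag{2}$$

Third, by hypercontractivity, a vector-valued polynomial $h$ of degree at most $q$ satisfies
$$\|h\|_{L^p}\le(p-1)^{q/2}\|h\|_{L^2}\qquad(p\ge2). \tag{3}$$

Finally, let $P_\kappa f(y)=\mathbb Ef(y+\kappa g)$. Gaussian integration by parts gives $\nabla^jP_\kappa f(y)=\kappa^{-j}j!\,K_j(f(y+\kappa\,\cdot))$, so
$$\|\nabla^jP_\kappa f(y)\|\le\sqrt{j!}\;\kappa^{-j}\sup\|f\|. \tag{4}$$
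If $f$ is Lipschitz, applying (4) to $\nabla f$ shows that every derivative of $P_\kappa f$ of positive order is bounded.

### 2.3 Tree Norms

**Definition 3.** A *tree* on a single mode is a leaf, of height $0$. A tree on a larger set $B$ of modes is a partition of $B$ into $k\ge2$ *children* $B_1,\dots,B_k$, together with a tree on each child. Its height is one plus the largest height of these subtrees. Its *clusters* are $B$ and the clusters of the subtrees. A cluster with at least two elements is a *node*, and $B$ is the *root*.

A tree on $n$ modes has height at most $n-1$.

Let $\tau$ be a tree on the input modes of $S$. For a set $B$ of input modes, the *flattening* $S_{(B)}$ is $S$ viewed as a matrix from the modes in $B$ to all other modes. For a node $B$ with children $B_1,\dots,B_k$, view $S$ as a $(k+1)$-way tensor with mode groups
$$\{0,\dots,n\}\setminus B,\quad B_1,\ \dots,\ B_k .$$
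Let $\|S\|_{*,B}$ be its nuclear norm. This is the least $\sum_a|\lambda_a|$ over all expansions $S=\sum_a\lambda_a\,z_{0,a}\otimes\cdots\otimes z_{k,a}$ with unit factors.

**Definition 4 (Tree norm).** Put
$$|S|_\tau=\max\Big\{\max_{\text{clusters }B}\|S_{(B)}\|_{\rm op},\ \ \frac1N\max_{\text{nodes }B}\|S\|_{*,B}\Big\}.$$
For $L\ge1$, let $|S|_L$ be the least $\max_\tau|S_\tau|_\tau$ over all decompositions $S=\sum_\tau S_\tau$, where $\tau$ runs through the trees of height at most $L$.

For example, take $n=3$. The only tree of height one involves the nuclear norm of the four-way tensor $(0\,|\,1\,|\,2\,|\,3)$. The tree $\{\{1,2\},3\}$ has height two and involves only the three-way tensors $(0\,|\,12\,|\,3)$ and $(03\,|\,1\,|\,2)$. No compatibility is required between the expansions at different nodes.

### 2.4 Combination Properties

Let $X_1,\dots,X_k$ have the same output dimension and disjoint input modes. Their *row product* $X_1\star\cdots\star X_k$ has rows $X_{1,i}\otimes\cdots\otimes X_{k,i}$. For convolution kernels, the row product followed by a filter $h$ is the outer convolution $\operatorname{diag}(k,h)\circledast\lceil X_1,\dots,X_k\rfloor$ of Li et al.

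Hidden layers may be much wider than $N$. For them we need a variant of the tree norm.

**Definition 5.** A kernel $S$ is *$A$-admissible* for $\tau$ if
$$\|S\|\le A\sqrt N,\qquad \|S_{(B)}\|_{\rm op}\le A,\qquad \|VS\|_{*,B'}\le A\sqrt N\,\|V\|$$
for every cluster $B$, every node $B'$ and every matrix $V$. Let $\mathcal A_\ell$ be the set of sums $\sum_\tau S_\tau$ over the trees of height at most $\ell$, with each $S_\tau$ 1-admissible for $\tau$. The order and output dimension are understood from context.

The following properties are proved in Appendix A.

1. The sets $\mathcal A_\ell$ are compact, convex, symmetric and increasing in $\ell$. They are preserved by contractions on the output mode. Also, $|WS|_\tau\le\|W\|_{\rm op}|S|_\tau$.
2. If $S\in A\mathcal A_L$ has output dimension $M$, then $|S|_L\le A\max(1,\sqrt{M/N})$.
3. Let $S_j$ be $A$-admissible for $\tau_j$, where $1\le j\le k$ and $k\ge2$. Suppose that $|c_i|\prod_{j'\ne j}\|S_{j',i}\|\le\beta$ for all $i,j$. Then $\operatorname{diag}(c)(S_1\star\cdots\star S_k)$ is $\beta A$-admissible for the tree whose subtrees at the root are $\tau_1,\dots,\tau_k$.

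## 3. Transformation from Deep Networks to Tree-Bounded Kernels

**Theorem 6.** Let $n,L,\Lambda\ge1$. Let $G$ be a network on $\mathbb R^N$ of depth at most $L$, group size $w$ and gain at most $\Lambda$, with any width and output dimension. Then
$$\operatorname{dist}(K_n(G),A\mathcal A_L)\le\delta\sqrt N$$
for some $A$ polynomial in $L,w,\Lambda,1/\delta$.

The exponent depends only on $n$, and in particular not on the depth.

For smooth activations, the chain rule produces a sum over trees. The difficulty is to smooth the activations. In a very wide layer, each neuron may be active only on a rare event, so no fixed smoothing scale suits it. We choose its scale anew near every input. The first subsection supplies the local estimates, and the second combines the layers.

### 3.1 Conversion of a Single Product

**Lemma 7.** Let $f$ be Lipschitz, $0<\kappa<1$ and $v=P_\kappa f$. Put
$$\eta=\frac{\kappa}{2\sqrt{2n+1}},\qquad \lambda=\sqrt{\kappa^2+\eta^2}.$$
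Then, for every $y$ and $1\le j\le n$,
$$\|(\nabla^jv)(y+\eta g)\|_{L^{2n+2}}\le C\kappa^{-n}\,\|f(y+\lambda g)-f(y)\|_{L^2}.$$

**Proof.** Let $h=f(y+\lambda\,\cdot)-f(y)$ have orthogonal components $h_q=I_q(K_q(h))$. Mehler's formula gives
$$v(y+\eta g)=f(y)+\sum_q(\eta/\lambda)^qh_q(g).$$
Differentiate $j$ times in $g$ and use (3). The left side of the lemma is at most
$$\eta^{-j}\sum_q(\eta/\lambda)^q(2n+1)^{q/2}q^{j/2}\|h\|_{L^2}\le\eta^{-n}\|h\|_{L^2}\sum_q2^{-q}q^{n/2}.\qquad\blacksquare$$

**Lemma 8.** Let the input modes of $X_1,\dots,X_k$ partition $\{1,\dots,n\}$, with $k\ge2$. Let $A,H\ge1\ge\gamma>0$ and $s_i>0$. Suppose that, for all $i,j$,
$$|c_i|\le s_i^{1-k},\qquad\|X_{j,i}\|\le Hs_i,\qquad\operatorname{dist}(X_j,A\mathcal A_{\ell-1})\le\gamma\sqrt N .$$
Then $Q=\operatorname{diag}(c)(X_1\star\cdots\star X_k)$ satisfies
$$\operatorname{dist}\big(Q,(A/\gamma)^n\mathcal A_\ell\big)\le CH^n\gamma\sqrt N .$$

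**Proof.** Write $X_j=Y_j+E_j$, where $\|E_j\|\le\gamma\sqrt N$ and $Y_j=\sum_\tau S_{j,\tau}$ has $A$-admissible terms. Call row $i$ *bad* if, for some $j$ and $\tau$,
$$\|E_{j,i}\|>s_i\qquad\text{or}\qquad\|S_{j,\tau,i}\|>(A/\gamma)s_i .$$
Since $\|S_{j,\tau}\|\le A\sqrt N$, we have $\sum_{i\text{ bad}}s_i^2\le C\gamma^2N$. Also $\|Q_i\|\le H^ns_i$. Setting $c_i=0$ on the bad rows therefore changes $Q$ by at most $CH^n\gamma\sqrt N$.

On the other rows, $\|Y_{j,i}\|\le2Hs_i$. Replacing the $X_j$ by the $Y_j$, one at a time, costs at most $n(2H)^{n-1}\gamma\sqrt N$.

Now expand each $Y_j$. Every choice of $(\tau_1,\dots,\tau_k)$ gives a different tree of height at most $\ell$. By Property 3, the corresponding term is $A(A/\gamma)^{k-1}$-admissible for that tree. $\blacksquare$

### 3.2 Conversion of the Whole Network

Suppose that all $W_\ell$ are contractions. By adding zero coordinates, assume that every group has exactly $w$ inputs and $w$ outputs. For $0<\kappa<1$, define
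$$f_0=u_0,\qquad v_\ell=P_\kappa f_\ell,\qquad f_\ell=W_\ell\,\sigma_\ell(v_{\ell-1})+b_\ell .$$
All these maps are 1-Lipschitz, so $\|v_\ell-f_\ell\|\le\kappa\sqrt N$ everywhere. Summing over the layers gives
$$\sup\|v_L-u_L\|\le L\kappa\sqrt N. \tag{5}$$

**Lemma 9.** There is an $A$, polynomial in $L,w,1/\kappa,1/\delta$, such that
$$\operatorname{dist}(\nabla^nv_\ell(z),A\mathcal A_\ell)\le\delta\sqrt N\qquad\text{for all }z\in\mathbb R^N,\ 0\le\ell\le L .$$

**Proof.** We use induction on $n$. For $n=1$, the Jacobian is a contraction with $N$ columns, so it is 1-admissible.

Let $n\ge2$ and $\delta'=\delta/L$. By a second induction, on $\ell$, we show that
$$\operatorname{dist}(\nabla^nv_\ell(z),\ \ell A'\mathcal A_\ell)\le\ell\delta'\sqrt N\qquad\text{for all }z, \tag{6}$$
where $A'$ is polynomial and does not depend on $\ell$. For $\ell=0$ the derivative vanishes.

Write $v=v_{\ell-1}$, $f=f_{\ell-1}$ and $\sigma=\sigma_\ell$, and take $\eta,\lambda$ from Lemma 7. Since $P_\kappa=P_{\sqrt{\kappa^2-\eta^2}}P_\eta$, the tensor $\nabla^nv_\ell(z)$ is $W_\ell$ times an average of the tensors
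$$\nabla^nP_\eta(\sigma\circ v)(y),\qquad y\in\mathbb R^N. \tag{7}$$
Distance to a convex set is a convex function. By Property 1, it suffices to prove the bound in (6) for (7), with $y$ fixed.

Let $f^i,v^i,\sigma^i$ denote the parts belonging to group $i$. Define its local scale by
$$s_i=\|f^i(y+\lambda g)-f^i(y)\|_{L^2},\qquad\text{so that}\quad\sum_is_i^2\le\lambda^2N\le2N .$$
Groups with $s_i=0$ are constant and can be ignored. Three changes bring (7) into the required form.

*Smoothing the activation.* For $0<\alpha<1$, replace $\sigma^i$ by $\tilde\sigma^i=P_{\alpha s_i}\sigma^i$. This changes $\sigma\circ v$ by at most $\alpha\sqrt{2wN}$ everywhere. By (4), it changes (7) by at most
$$\sqrt{n!}\;\eta^{-n}\alpha\sqrt{2wN}. \tag{8}$$
The map $\tilde\sigma$ is still 1-Lipschitz. Applying (4) to first partial derivatives shows that, for $2\le k\le n$, every $k$-th partial derivative of a component of $\tilde\sigma^i$ is bounded by $\Gamma s_i^{1-k}$, where $\Gamma=\sqrt{n!}\,\alpha^{-n}$.

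The tensor (7) has become the expectation of $\nabla^n(\tilde\sigma\circ v)$ at $y+\eta g$. At this point, Faà di Bruno's formula reads
$$\nabla^n(\tilde\sigma\circ v)=\nabla\tilde\sigma(v)\,\nabla^nv+\sum Q. \tag{9}$$
There is one term $Q$ for each partition of $\{1,\dots,n\}$ into $k\ge2$ blocks $B_j$, and each choice of one output position and $k$ input positions within a group. Hence there are at most $J=n^nw^{n+1}$ terms. Apart from zero rows,
$$Q=\Gamma\operatorname{diag}(c)(X_1\star\cdots\star X_k),\qquad|c_i|\le s_i^{1-k},$$
where $X_j$ consists of one row of $\nabla^{|B_j|}v$ from each group.

*Removing large rows.* Put
$$r_i=\max_{1\le j\le n}\|(\nabla^jv^i)(y+\eta g)\|/s_i .$$
Lemma 7 gives $\|r_i\|_{L^{2n+2}}\le C\kappa^{-n}$. For $H\ge1$, set row $i$ of every $X_j$ to zero when $r_i>H$. On such a row we had $\|Q_i\|\le\Gamma s_ir_i^{n+1}/H$. The expected change in $\sum Q$ is therefore at most
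$$J\Gamma\,(C\kappa^{-n})^{n+1}\sqrt{2N}/H. \tag{10}$$

*Inserting the lower orders.* Each $B_j$ has fewer than $n$ elements. For $0<\gamma<1$, the induction on $n$ provides $A_0\ge1$, polynomial in $L,w,1/\kappa,1/\gamma$, such that
$$\operatorname{dist}(X_j,A_0\mathcal A_{\ell-1})\le\gamma\sqrt N .$$
Here we use that selecting rows and setting rows to zero are contractions. Put $A'=J\Gamma(A_0/\gamma)^n$. By Lemma 8, the distance from the modified sum $\sum Q$ to $A'\mathcal A_\ell$ is at most
$$CJ\Gamma H^n\gamma\sqrt N. \tag{11}$$

Choose $\alpha$, then $H$, then $\gamma$, so that each of (8), (10) and (11) is at most $\delta'\sqrt N/3$. This can be done with $1/\alpha$, $H$, $1/\gamma$ and $A'$ polynomial in $L,w,1/\kappa,1/\delta$, and independent of $\ell$ and $y$.

It remains to treat the first term of (9). Since $\nabla\tilde\sigma(v)$ is a contraction, the induction on $\ell$ places this term within $(\ell-1)\delta'\sqrt N$ of $(\ell-1)A'\mathcal A_\ell$. Adding the contributions and averaging over $g$ proves (6). Take $A=LA'$. $\blacksquare$

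**Proof of Theorem 6.** If a weight matrix vanishes, then $G$ is constant. Otherwise divide $u_\ell$ by $\prod_{j\le\ell}\|W_j\|_{\rm op}$. The map $t\mapsto\sigma(at)/a$ is 1-Lipschitz whenever $\sigma$ is. Thus $G$ is a multiple, by a factor at most $\Lambda$, of a network of contractions. Replacing $\delta$ by $\delta/\Lambda$, it suffices to treat that network.

Take $\kappa=\delta/(2L)$. By (5), $\|K_n(u_L)-K_n(v_L)\|\le\delta\sqrt N/2$. Since $K_n(v_L)=\mathbb E\nabla^nv_L/n!$, Lemma 9 with accuracy $\delta/2$ and convexity finish the proof. $\blacksquare$

## 4. Transformation from Tree-Bounded Kernels to ReLU Networks

Say that a ReLU network has *size* $R$ if its width and output dimension are at most $RN$, and every weight matrix has spectral norm at most $R$.

**Theorem 10.** Let $\tau$ be a tree on $\{1,\dots,n\}$ and $A\ge1$. Let $S$ have output dimension at most $AN$ and satisfy $|S|_\tau\le A$. Then there is a ReLU network $G$ with
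$$\operatorname{err}(I_n(S),G)\le\delta,$$
whose depth is the height of $\tau$ and whose size is polynomial in $A,1/\delta$.

The depth is less than $n$, so the gain is polynomial as well. We will pad networks to depths below $n$ using $t=t_+-(-t)_+$, and stack or add at most $C$ networks. These operations preserve polynomial size.

### 4.1 Splitting a Kernel at Its Root

A nuclear expansion may use one direction many times, so its factors need not form matrices of small spectral norm. The next lemma repairs this. Its last step is Maurey's sampling argument (Pisier, 1981; Barron, 1993).

**Lemma 11.** Let $S$ be a $(k+1)$-way tensor, with $k\le n$, and let $A\ge1$. Suppose that its nuclear norm is at most $AN$, and that the flattening of each single mode has spectral norm at most $A$. Then there are matrices $W,U_1,\dots,U_k$ with
$$\|S-W(U_1\star\cdots\star U_k)\|\le2\delta\sqrt N .$$
The $U_j$ have at most $(A^2/\delta^2+1)N$ rows, and all spectral norms are polynomial in $A,1/\delta$.

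**Proof.** Put $r=\lceil\delta^2N/((k+1)A^2)\rceil\le N$. Let $\mathcal O$ consist of the sums of at most $r$ rank-one tensors whose factors are orthonormal in every mode. It contains $0$. We claim that, whenever $\|Z\|\le1$,
$$\langle Z,S\rangle\le\delta\sqrt N+\frac{AN}{r}\max_{O\in\mathcal O}\langle Z,O\rangle. \tag{12}$$

We may assume that $\Delta=\langle Z,S\rangle-\delta\sqrt N$ is positive. Suppose that $t<r$ rank-one terms have been chosen. Let $\Pi$ project, in every mode, onto the orthogonal complement of their factors. The flattening bounds give
$$\|S-\Pi S\|^2\le(k+1)tA^2\le\delta^2N,$$
so $\langle Z,\Pi S\rangle\ge\Delta$. Projecting a nuclear expansion of $S$ expresses $\Pi S$ through unit rank-one tensors in the range of $\Pi$, with total absolute coefficient at most $AN$. One of them, up to sign, has inner product at least $\Delta/(AN)$ with $Z$. Choose it as the next term. After $r$ steps we obtain (12).

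By convex separation, $S$ is within $\delta\sqrt N$ of $(AN/r)\,\mathbb EO$ for some random $O\in\mathcal O$. Average $m=\lceil A^2N/(\delta^2r)\rceil$ independent copies of $(AN/r)O$. Since $\|O\|^2\le r$, the mean squared sampling error is at most $A^2N^2/(rm)\le\delta^2N$.

Some outcome is therefore within $2\delta\sqrt N$ of $S$. It has at most $rm\le(A^2/\delta^2+1)N$ terms, with common coefficient $AN/(rm)\le1$. In each mode, its factors form $m$ orthonormal families, and so form a matrix of spectral norm at most $\sqrt m$. Finally, $m\le(k+1)A^4/\delta^4+1$. $\blacksquare$

The factors $U_j$ need not respect the subtrees. We make them do so by the truncation used in the hierarchical singular value decomposition (Grasedyck, 2010).

**Lemma 12.** Let $n\ge2$, $A\ge1$ and $|S|_\tau\le A$. Let $\tau_1,\dots,\tau_k$ be the subtrees at the root. There is a kernel $T=W(X_1\star\cdots\star X_k)$ such that
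$$\|S-T\|\le(n+2)\delta\sqrt N,\qquad\|W\|_{\rm op}\le R,\qquad|X_j|_{\tau_j}\le R .$$
The $X_j$ have at most $RN$ rows, and $R$ is polynomial in $A,1/\delta$.

**Proof.** Apply Lemma 11 with the mode groups $\{0\},B_1,\dots,B_k$. Its hypotheses follow from $|S|_\tau\le A$.

Regard $F_j=S_{(B_j)}$ as a kernel with input modes $B_j$, all other modes forming its output. Its flattenings and node norms for $\tau_j$ occur among those of $S$ for $\tau$. Hence $|F_j|_{\tau_j}\le A$.

The singular values of $F_j$ sum to at most the nuclear norm at the root, and so to at most $AN$. Let $\Pi_j$ project onto the right singular vectors with singular value at least $\delta^2/A$. Then
$$\|F_j-F_j\Pi_j\|^2\le\delta^2N,\qquad\Pi_j=V_jF_j\quad\text{with }\|V_j\|_{\rm op}\le A/\delta^2 .$$
Apply all the $\Pi_j$ to $S$ and to its approximation from Lemma 11. This moves $S$ by at most $k\delta\sqrt N$ and does not increase the distance between the two. The approximation becomes $W(X_1\star\cdots\star X_k)$, where $X_j=U_j\Pi_j=(U_jV_j)F_j$. Property 1 bounds $|X_j|_{\tau_j}$. $\blacksquare$

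### 4.2 Multiplication by One Layer

**Lemma 13.** Let $k\le n$ and $R\ge1$. Let $Z_1,\dots,Z_k$ be polynomial maps of degree at most $n$ into $\mathbb R^M$, where $M\le RN$. Suppose that each coordinate has $L^2$ norm at most $R$. There is a ReLU network $\Psi$ of depth one, and of size polynomial in $R,1/\delta$, with
$$\operatorname{err}\big(Z_1\odot\cdots\odot Z_k,\ \Psi(Z_1,\dots,Z_k)\big)\le\delta .$$

**Proof.** In each coordinate, use the polarization identity
$$z_1\cdots z_k=\frac1{2^kk!}\sum_{e\in\{\pm1\}^k}e_1\cdots e_k\,(e_1z_1+\cdots+e_kz_k)^k .$$
For a positive integer $m$, let $\psi$ interpolate $t^k$ linearly on $[-m,m]$ with mesh $m^{-k}$, and be constant on either side of this interval. It is a constant plus at most $2m^{k+1}+1$ shifted ReLUs, with coefficients bounded by $2km^{k-1}$. Moreover,
$$|\psi(t)-t^k|\le(k+|t|^{k+1})/m\qquad(t\in\mathbb R).$$
Replace each $k$-th power by $\psi$. By (3), each coordinate has $L^2$ error at most $CR^{k+1}/m$. It suffices to take $m\ge CR^{k+2}/\delta$. $\blacksquare$

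### 4.3 Removing the Lower Orders

Multiplication gives the correct top order but also creates lower orders. Theorem 6 shows that these are tree-bounded too, so they can be subtracted without adding depth.

**Proof of Theorem 10.** We use induction on $n$. For $n=1$, the map $I_1(S)=Sx$ is a network of depth zero.

Let $n\ge2$, and let $L$ be the height of $\tau$. Take $T=W(X_1\star\cdots\star X_k)$ from Lemma 12, and put
$$Z_j=I_{|B_j|}(X_j),\qquad Z=W(Z_1\odot\cdots\odot Z_k).$$
The homogeneous part of degree $n$ of $Z$ is $T(x,\dots,x)$. Therefore
$$Z-Z_{\le n-1}=I_n(T). \tag{13}$$

Each row of $X_j$ has norm at most $|X_j|_{\tau_j}$. By (1), Lemma 13 applies, and we choose $\Psi$ so that $W\Psi(Z_1,\dots,Z_k)$ has error at most $\delta/2$ against $Z$. The Lipschitz constant of $W\Psi$ is polynomial. By induction, each $Z_j$ can be approximated, to any inverse-polynomial accuracy, by a network of polynomial size and depth at most $L-1$. Substituting these networks gives a ReLU network $G_0$ of depth $L$ and polynomial size with $\operatorname{err}(Z,G_0)\le\delta$.

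Orthogonal projection does not increase the error. By (1), (13) and Lemma 12,
$$\operatorname{err}\Big(I_n(S),\ G_0-\sum_{q<n}I_q(K_q(G_0))\Big)\le C\delta .$$
The term $q=0$ is a bias. For $1\le q<n$, Theorem 6 and Property 2 place $K_q(G_0)$ within $\delta\sqrt N$ of a sum $\sum_{\tau'}S_{q,\tau'}$. Here each $\tau'$ has height at most $L$, and $|S_{q,\tau'}|_{\tau'}$ is polynomial.

By induction, each $I_q(S_{q,\tau'})$ is within $\delta$ of a network of polynomial size and depth at most $L$. Subtract these networks from $G_0$. There are at most $C$ of them, and the total error is at most $C\delta$. Rescaling $\delta$ finishes the proof. $\blacksquare$

## 5. Inferring Depth and Width from the Proxy Kernels

### 5.1 The Characterization

**Theorem 14.** Fix $L\ge1$. For a family of square-integrable maps $F_N:\mathbb R^N\to\mathbb R^N$, the following are equivalent.

- **(a)** For every $\varepsilon>0$ there is an $R$ such that every $F_N$ is within error $\varepsilon$ of $\mathcal N(L,R)$.
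- **(b)** The tails vanish uniformly: $\sup_N\operatorname{err}(F_N,(F_N)_{\le n})\to0$ as $n\to\infty$. In addition, for every $n\ge1$ and $\varepsilon>0$ there is an $R$ such that every $K_n(F_N)$ is within $\varepsilon\sqrt N$ of a kernel $S$ with $|S|_L\le R$.
- **(c)** For every $\varepsilon>0$ there is an $R$ such that every $F_N$ is within error $\varepsilon$ of $\mathcal R(L,R)$.

If $\sup_N\operatorname{sens}(F_N)<\infty$, the equivalence also holds when $R$ may grow as $(\log N)^{O(1)}$ in all three statements, or as $N^{o(1)}$ in all three.

**Proof.** Assume (a), and let $G\in\mathcal N(L,R)$ have error at most $\varepsilon$. By (2),
$$\operatorname{err}(F_N,(F_N)_{\le n})\le\varepsilon+R/\sqrt{n+1},$$
which gives the tail condition. Also $\|K_n(F_N)-K_n(G)\|\le\varepsilon\sqrt N$. Theorem 6 and Property 2 now give the kernel condition.

Assume (b). Choose $n$ so that the tail is at most $\varepsilon/2$. Approximate the kernels of orders $1,\dots,n$ within $\varepsilon\sqrt N/C$, apply Theorem 10 to every tree piece, and add the networks and the mean of $F_N$. This gives (c). Clearly (c) implies (a).

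If the sensitivities are bounded, (2) lets us choose $n$ from $\varepsilon$ alone. Every other step changes $R$ polynomially, which proves the last assertion. $\blacksquare$

Thus unlimited width, other Lipschitz activations, and pooling over bounded groups add nothing at any fixed depth. Linear width is necessary already for the identity map, which needs width at least $(1-\varepsilon^2)N$ if a hidden layer is used.

**Remark 15 (Weight sharing).** Suppose that the input is a multichannel periodic signal of length $p$, and that $F_N$ commutes with the shift $\mathsf S$. Replacing a ReLU network $G$ by $p^{-1}\sum_t\mathsf S^{-t}G(\mathsf S^tx)$ does not increase the error, by convexity. By homogeneity of ReLU, this average is a convolutional network. Its first layer has linear part $x\mapsto p^{-1/2}(W_0\mathsf S^tx)_t$, its inner layers act at each $t$ separately, and its last layer has linear part $(h_t)_t\mapsto p^{-1/2}\sum_t\mathsf S^{-t}W_Lh_t$. The hidden biases are scaled by $p^{-1/2}$. Depth and gain do not increase, and the number of channels is the width of $G$. So (b) also characterizes convolutional networks with unrestricted channels and filter lengths.

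### 5.2 An Application to Depth Reduction

Arithmetic circuits of low degree can be made shallow (Valiant et al., 1983). The next theorem is an analogue for nonsmooth networks. It also controls the norms, and it removes all dependence on the original width.

**Theorem 16.** For each $D\ge0$ there is a constant $C_D$ with the following property. Let $F:\mathbb R^N\to\mathbb R^N$ have $\operatorname{sens}(F)\le1$, and let $G\in\mathcal N(L,R)$ with $L\ge1$. Then some $G'\in\mathcal R\big(\min(L,D),(2LR/\delta)^{C_D}\big)$ satisfies
$$\operatorname{err}(F,G')\le\sqrt{\operatorname{err}(F,G)^2+\frac1{D+2}}+\delta .$$

**Proof.** Put $n=D+1$. By orthogonality and (2),
$$\operatorname{err}(F,G_{\le n})^2\le\operatorname{err}(F,G)^2+\frac1{D+2}.$$
By Theorem 6 and Property 2, each kernel of $G_{\le n}$ of positive order is within $\delta\sqrt N/C$ of a sum of tree pieces whose norms are polynomial in $L,R,1/\delta$. These trees have height at most $L$. They have at most $n$ leaves, so their height is also at most $D$. Apply Theorem 10 to the pieces, and add the resulting networks and the mean of $G$. $\blacksquare$

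For instance, let $F=G$ be any network of gain one, with scalar activations and depth $N^{o(1)}$. For fixed $\varepsilon$, it is within $\varepsilon$ of a ReLU network of depth at most $\lceil\varepsilon^{-2}\rceil$, width $N^{1+o(1)}$ and gain $N^{o(1)}$.

### 5.3 Two Examples

The first example shows that $1/(D+2)$ cannot be lowered. It is a convolutional form of the Forrelation polynomial (Aaronson and Ambainis, 2018), which Girish et al. (2024) used to separate rounds of quantum queries.

**Proposition 17.** For each $D\ge0$ there are Volterra convolutions $F_N$ with $\operatorname{sens}(F_N)=1$ that satisfy the conditions of Theorem 14 at depth $D+1$, but for which
$$\liminf_N\operatorname{err}(F_N,G_N)^2\ge\frac1{D+2}\qquad\text{whenever }G_N\in\mathcal N(D,N^{o(1)}).$$

**Proof.** Let $n=D+2$, let $p$ be an odd prime, and put $N=np$. Let $U$ be circular convolution on $\mathbb R^p$ with the filter $\chi(t)/\sqrt p+1/p$, where $\chi$ is the Legendre symbol. By the evaluation of quadratic Gauss sums, all Fourier multipliers of $U$ have modulus one. Thus $U$ is orthogonal, and its entries are at most $2/\sqrt p$ in absolute value.

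For an input with channels $x_1,\dots,x_n$, let the first output channel of $F_N$ be
$$x_n\odot U\big(x_{n-1}\odot\cdots U(x_2\odot x_1)\big),$$
with $n-2$ occurrences of $U$. Let the other output channels vanish. Then $F_N=I_n(T)$, where mode $j$ of $T$ reads channel $j$. We have $\mathbb E\|F_N\|^2=\|T\|^2=p$, so $\operatorname{sens}(F_N)=1$.

By Properties 1 and 3, $T$ is 1-admissible for the tree with nodes $\{1,\dots,j\}$, $2\le j\le n$. This tree has height $D+1$, so Theorem 10 gives the first assertion.

If $D=0$, then $G_N$ is affine and orthogonal to $F_N$, which gives the lower bound. Let $D\ge1$. Appendix B shows that
$$|\langle T,S\rangle|\le2p^{-1/2}N\,|S|_\tau\qquad\text{whenever }\tau\text{ has height at most }n-2. \tag{14}$$
By (1) and Theorem 6, $\mathbb E\langle F_N,G_N\rangle\le C(\delta+Ap^{-1/2})N$, where $A=N^{o(1)}$ for fixed $\delta$. Hence
$$\operatorname{err}(F_N,G_N)^2\ge1/n-2C(\delta+Ap^{-1/2}).$$
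Let $p\to\infty$, and then $\delta\to0$. $\blacksquare$

The second example fails the kernel condition at order two, so no moderate depth can compute it. It is the matrix product, the basic operation of attention.

**Proposition 18.** For $p\times p$ matrices $X,Y$, let $F(X,Y)=(XY/\sqrt p,\,0)$ and $N=2p^2$. There is an absolute constant $c>0$ such that, for $L\ge1$, any $G\in\mathcal N(L,R)$ with $\operatorname{err}(F,G)\le1/2$ has $LR\ge cN^c$.

**Proof.** We have $F=I_2(T)$, where $T$ is the trilinear form $\langle Z,XY\rangle/\sqrt p$. Also $\mathbb E\|F\|^2=\|T\|^2=N/2$. Since $|\langle Z,XY\rangle|\le\|Z\|\|X\|\|Y\|$, every order-two kernel satisfies $|\langle T,S\rangle|\le p^{-1/2}N|S|_L$. By (1) and Theorem 6,
$$\operatorname{err}(F,G)^2\ge\tfrac12-4\delta-4p^{-1/2}(2LR/\delta)^C .$$
Taking $\delta=1/32$ gives $(64LR)^C\ge\sqrt p/32$. $\blacksquare$

Networks of bounded gain and group size therefore need polynomial depth for this map, at any width. Yet $F$ is 5-Lipschitz on the convex set $\|X\|_{\rm op},\|Y\|_{\rm op}\le3\sqrt p$, whose probability tends to one.

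## 6. Discussion

The proxy kernels determine, up to polynomial factors, the gain needed to approximate a map of bounded sensitivity at each depth. Depth corresponds to tree height, and width can always be taken proportional to the input dimension. This gives a quantitative two-way form to the correspondence proposed by Li et al. (2021).

The results have three limits. They concern Gaussian inputs and error per coordinate, so they say nothing about scalar outputs or uniform approximation. The exponents grow with the kernel order and have not been optimized, so the bounds are informative when depth and gain are below a small power of $N$. Finally, the tree norms involve tensor nuclear norms, and we give no efficient algorithm for computing them. Efficient versions, and a characterization for convolutional networks with boundedly many channels, are not settled here.

## Appendix A. Proofs of Properties 1–3

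*Property 1.* Each condition in Definition 5 bounds a seminorm of $S$, and the first bounds its Euclidean norm. This gives compactness, convexity and symmetry. Monotonicity in $\ell$ is immediate. A matrix $W$ on the output mode multiplies each Euclidean, spectral or nuclear norm by at most $\|W\|_{\rm op}$. For the last condition in Definition 5, use $\|VW\|\le\|V\|\|W\|_{\rm op}$.

*Property 2.* Take $V$ to be the identity, whose Frobenius norm is $\sqrt M$.

*Property 3.* Let $Q=\operatorname{diag}(c)(S_1\star\cdots\star S_k)$, and let $B_j$ be the input modes of $S_j$. Define
$$V_je_i=c_i\,e_i\otimes\bigotimes_{j'\ne j}S_{j',i}.$$
The columns of $V_j$ are orthogonal and have norm at most $\beta$. If all modes outside $B_j$ are regarded as output, then $Q=V_jS_j$. This gives $\|Q\|\le\beta A\sqrt N$, and $\|Q_{(B)}\|_{\rm op}\le\beta A$ for every cluster $B$ of $\tau_j$. For the root cluster and any vector $z$,
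$$\Big\|\sum_iz_iQ_i\Big\|=\Big\|\sum_iS_{1,i}\otimes\Big(z_ic_i\bigotimes_{j\ge2}S_{j,i}\Big)\Big\|\le A\beta\|z\|.$$

Now let $V$ act on the output of $Q$. At a node $B$ of $\tau_j$, write $VQ=((V\otimes I)V_j)S_j$. Comparing columns gives $\|(V\otimes I)V_j\|\le\beta\|V\|$. Hence $\|VQ\|_{*,B}\le\beta A\sqrt N\|V\|$.

At the root, $VQ=\sum_iVe_i\otimes Q_i$ is a rank-one expansion. Its total coefficient is $\sum_i\|Ve_i\|\|Q_i\|\le\|V\|\|Q\|$, which has the required bound. $\blacksquare$

## Appendix B. Flattenings of the Chain Kernel

We prove (14), where $n\ge3$.

**Lemma 19.** If $\tau$ has height at most $n-2$, then some union $B$ of children of one node satisfies $2\le|B|\le n-1$ and is not of the form $\{1,\dots,j\}$.

**Proof.** Suppose that all such unions are initial segments. A node with at least three children would give two of them, neither containing the other. So the tree is binary and has $n-1$ nodes. All nodes are initial segments and hence nested. The height is then $n-1$, a contradiction. $\blacksquare$

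**Lemma 20.** For such a set $B$, the kernel of Proposition 17 satisfies $\|T_{(B)}\|_{\rm op}\le2/\sqrt p$.

**Proof.** The kernel $T$ is a path of sites $2,\dots,n$. Each site is a copy tensor, which forces all its indices to be equal. Consecutive sites are joined through $U$. Site $j$ carries mode $j$, the first site also carries mode $1$, and the last also carries mode $0$.

Call the modes in $B$ incoming and the others outgoing, and list them in the order $1,\dots,n,0$. The last mode is outgoing. If the type changed only once along this list, $B$ would be an initial segment. If it changed exactly twice, at adjacent gaps, $B$ would be a singleton. So there are two changes at nonadjacent gaps. A cut between them leaves both types on each side. Each side has at least two modes, so the cut lies on an edge of the path.

On each side, orient the edges so that every site has an incoming and an outgoing index. To do this, start from a site carrying both types. If there is none, start from two adjacent sites of opposite types, and direct their edge from the incoming site to the outgoing site. Every further site uses its edge toward the starting point to obtain the type it lacks.

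Each copy tensor is now a contraction from its incoming to its outgoing indices, and so are $U$ and $U^\top$. Merge the two sites at the cut with the edge between them. The merged tensor copies a pair of indices $(s,t)$ and multiplies by $U_{ts}$, so its norm is at most $2/\sqrt p$. An oriented path has no cycles. Therefore $T_{(B)}$ is a composition of these operators, tensored with identities, and the bound follows. $\blacksquare$

Since $B$ is a union of children of one node, the trace norm of $S_{(B)}$ is at most the nuclear norm at that node, and so at most $N|S|_\tau$. Duality between the trace norm and the spectral norm gives (14).

## References

S. Aaronson and A. Ambainis. Forrelation: A problem that optimally separates quantum from classical computing. *SIAM Journal on Computing*, 2018.

C. Anil, J. Lucas, and R. Grosse. Sorting out Lipschitz function approximation. *ICML*, 2019.

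S. Arora, R. Ge, B. Neyshabur, and Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. *ICML*, 2018.

A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 1993.

P. L. Bartlett, D. J. Foster, and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. *NeurIPS*, 2017.

S. Boyd and L. O. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Transactions on Circuits and Systems*, 1985.

J. Bruna. The multiscale single-index model: A stylized model for hierarchical feature learning. arXiv:2607.03347, 2026.

N. Cohen, O. Sharir, and A. Shashua. On the expressive power of deep learning: A tensor analysis. *COLT*, 2016.

W. E and S. Wojtowytsch. On the Banach spaces associated with multi-layer ReLU networks. *CSIAM Transactions on Applied Mathematics*, 2020.

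U. Girish, M. Sinha, A. Tal, and K. Wu. The power of adaptivity in quantum query algorithms. *STOC*, 2024.

L. Grasedyck. Hierarchical singular value decomposition of tensors. *SIAM Journal on Matrix Analysis and Applications*, 2010.

Y. Huang. Depth bounds for 1-Lipschitz neural networks. arXiv:2612.49038, 2027.

S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

T. Li, G. Zhou, Y. Qiu, and Q. Zhao. Toward understanding convolutional neural networks from Volterra convolution perspective. arXiv:2110.09902, 2021.

J. Nakhleh and R. D. Nowak. Deep neural variation spaces: A unifying perspective on depth and complexity. arXiv:2607.05546, 2026.

G. Ongie, R. Willett, D. Soudry, and N. Srebro. A function space view of bounded norm infinite width ReLU nets: The multivariate case. *ICLR*, 2020.

R. Parhi and R. D. Nowak. Banach space representer theorems for neural networks and ridge splines. *JMLR*, 2021.

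S. Parkinson, G. Ongie, R. Willett, O. Shamir, and N. Srebro. Depth separation in norm-bounded infinite-width neural networks. arXiv:2402.08808, 2024.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

Y. Ren, Z. Wang, and J. D. Lee. Algorithmic separation between constant-depth and logarithmic-depth neural networks. arXiv:2607.25200, 2026.

I. Safran. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.

L. G. Valiant, S. Skyum, S. Berkowitz, and C. Rackoff. Fast parallel computation of polynomials using few processors. *SIAM Journal on Computing*, 1983.

G. Vardi, O. Shamir, and N. Srebro. The sample complexity of one-hidden-layer neural networks. *NeurIPS*, 2022.

N. Wiener. *Nonlinear Problems in Random Theory*. MIT Press, 1958.
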